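# ONCE-FBO: The Price of Local Privacy for Sharing Optimum Locations in Federated Bayesian Optimization with Hölder Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Bayesian optimization lets agents with different objectives cooperate by sharing where their optima may lie. This information can be protected by each agent before release or by a trusted server. We show that the choice changes the polynomial rate of convergence.

We consider $N$ agents, each with $T$ evaluations of a $\nu$-Hölder objective on $[0,1]^d$ in Gaussian noise. The objectives are unrelated except for a bound on the covering numbers of their optima, which must allow two well-separated optima. For every such bound and every $\varepsilon\le1$, we determine, up to logarithmic factors, the minimax average simple regret under pure agent-level $\varepsilon$-local differential privacy with arbitrary interaction. If the optima form a set of dimension $s$ and $\varepsilon^2N\ge1$, the rate is
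$$T^{-\frac{\nu}{2\nu+s}}+\big((\varepsilon^2N)^{\kappa}\,T\big)^{-\frac{\nu}{2\nu+d}},\qquad \kappa=\frac{d-s}{\max\{d,2s\}}.$$
With a trusted server and fixed $\varepsilon$, the exponent rises to $(d-s)/\max\{d-s,s\}$, which is optimal even without privacy. A trusted server therefore keeps the linear speedup $\kappa=1$ for all $s\le d/2$, while local privacy loses it for every $s>0$. One protocol, ONCE-FBO, attains both rates without knowing the covering numbers, using at most one uploaded bit per agent per round.

## 1 Introduction

Tuning a model, a dose or a manufacturing process means maximizing a function that is seen only through costly, noisy evaluations. Bayesian optimization (BO) does so by exploiting smoothness (Srinivas et al., 2010). Smoothness helps only so much. With smoothness $\nu$ in dimension $d$, the worst-case error after $T$ evaluations is at least of order $T^{-\nu/(2\nu+d)}$ (Scarlett et al., 2017).

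Federated BO (FBO) seeks a better rate by letting $N$ agents cooperate (Dai et al., 2020). In GUIDE-FBO, Wei, Li and Wang (2026) propose that agents exchange distributions over the locations of their optima. The proposal suits heterogeneous tasks, since objectives can differ everywhere and still have their optima in a small part of the domain.

Two issues remain. **(I) Provable gain.** The analysis of GUIDE-FBO shows that bounded guidance preserves the single-agent GP-UCB rate, but the bound does not improve with $N$. **(II) Privacy.** An optimum, such as a clinic's best dose, is itself sensitive. Wei et al. leave a formal guarantee to future work and name two places for it: the agents' releases and the server's aggregation. How much can agents gain from one another's optimum locations when these must stay private, and does it matter who adds the noise?

We answer this for average simple regret, Hölder objectives, Gaussian noise and pure differential privacy. Suppose the optima form a set of dimension $s$ and $\varepsilon$ is fixed. Up to logarithms, cooperation multiplies each agent's evaluation budget by $N^\kappa$, until the error reaches the rate $T^{-\nu/(2\nu+s)}$ of an $s$-dimensional problem.

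| Model | $\kappa$ for $s\le d/2$ | $\kappa$ for $s\ge d/2$ |
|---|---|---|
| No privacy, or trusted server | $1$ | $(d-s)/s$ |
| Local privacy, arbitrary interaction | $(d-s)/d$ | $(d-s)/(2s)$ |
| Local privacy, one release per agent | at most $(d-s)/(d+s)$ | at most $(d-s)/(d+s)$ |

Within this setting, the contributions are the following.

- We determine the locally private minimax rate, up to logarithms, for every $\varepsilon\le1$ and every covering profile defined in Section 2.2. The lower bound hides the optima among decoy peaks and applies to fully interactive protocols.
- We give ONCE-FBO, which attains this rate without knowing the profile. With a trusted server and fixed $\varepsilon$, it attains the non-private minimax rate up to logarithms.
- We identify the price of distrusting the server. For fixed $\varepsilon$ and up to logarithms, the number of agents needed to exploit a given spatial resolution is multiplied by the covering number of the optima at that resolution.

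## 2 Related Work and Problem Setup

### 2.1 Related Work

We group earlier work by what the tasks are assumed to share.

The first group relates tasks through their values or parameters. Federated Thompson sampling transfers surrogate samples (Dai et al., 2020), and its private version uses a trusted server (Dai et al., 2021). Li et al. (2023) obtain a speedup when points that are good for the average objective are good for every agent. Huang et al. (2025) give near-optimal rates for linear bandits whose parameters come from a Gaussian population. Rillo et al. (2026) exchange success and failure tokens under a common prior, with a per-agent bound that does not improve with $N$.

The second group relates tasks through their optima. Besides GUIDE-FBO, it includes meta-learning over a sequence of bandit tasks whose best arms form a small set (Azizi et al., 2022) or have low entropy (Khodak et al., 2023). Azizi et al. treat transfer as a covering problem, a view we share. These works give no privacy guarantee.

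We use several standard tools. Local polynomial approximation and bump constructions are common in smooth bandits (Liu et al., 2021; Scarlett et al., 2017). The mechanisms are randomized response on a one-hot vector (Warner, 1965; Erlingsson et al., 2014) and Laplace noise (Dwork et al., 2006). Joseph et al. (2019) exploited the fact that an agent can answer many adaptive queries if few answers depend on its data. Our lower bound draws on transcript factorization (Duchi and Rogers, 2019), averaged chi-square contraction (Acharya et al., 2020) and the hidden-coordinate argument for private selection (Ullman, 2018).

Our problem differs from private histogram estimation (Bassily and Smith, 2015) in two ways. An agent usually cannot find its own optimum, so it has no sample to release. When it does find a good point, that point may be a decoy that helps nobody else.

### 2.2 Private Federated Multi-Task Optimization

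Let $\mathcal X=[0,1]^d$ and fix $\nu,L>0$. Let $\mathcal H$ consist of the continuous $f:\mathcal X\to[-1,1]$ that, on every cube of side $\ell$, are within $L\ell^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$. This is a Hölder ball, in Zygmund's sense for integer $\nu$.

Agent $n\in\{1,\dots,N\}$ has an objective $f_n\in\mathcal H$. In each of $T$ rounds it queries a point and observes $f_n$ there with independent standard Gaussian noise. It then chooses a recommendation $\hat x_n$, which it keeps to itself. The average simple regret is
$$\bar s(\mathbf f)=\frac1N\sum_{n=1}^N\mathbb E\big[\max f_n-f_n(\hat x_n)\big].$$

**Task similarity.** The level-$j$ cubes are the $2^{dj}$ dyadic cubes of side $2^{-j}$ that partition $\mathcal X$. A *profile* is a sequence $M=(M_j)_{j\ge0}$ of powers of two with
$$M_0=1,\qquad M_1\ge2,\qquad M_j\le M_{j+1}\le2^dM_j.$$
The class $\mathcal F(M)$ consists of all $\mathbf f\in\mathcal H^N$ that have maximizers $x_1^*,\dots,x_N^*$ meeting at most $M_j$ level-$j$ cubes for every $j$. The dyadic covering numbers of any nonempty set are bounded by a profile that is at most twice as large.

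**Privacy.** Agents communicate only with the server. Each party acts on its own observations, its own coins and the messages it has received. Two inputs in $\mathcal H^N$ are *neighbors* if they differ in one objective. Let $0<\varepsilon\le1$.

- A protocol is *$\varepsilon$-local* if its full transcript $\pi$ satisfies $\Pr(\pi\mid\mathbf f)\le e^\varepsilon\Pr(\pi\mid\mathbf f')$ for all neighbors (Kasiviswanathan et al., 2011). It may use any finite number of messages from countable alphabets.
- An $\varepsilon$-local protocol is *one-shot* if, after an initial broadcast, each agent sends a single message before hearing anything further. The server may then reply, and agents may continue to evaluate.
- A protocol is *$\varepsilon$-central* if the same inequality holds for every event determined by the server's outgoing messages. This is the billboard model, which implies joint differential privacy (Hsu et al., 2014).

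Throughout, $\beta=\nu/(2\nu+d)$ and $\Lambda=\lceil\log_2(4NT)\rceil$. Positive constants $c,C$ depend only on $d,\nu,L$.

## 3 Methodology

ONCE-FBO has three parts: agents test cubes for improvements, the server counts the successes privately, and the counts steer a recursive search. The protocol runs $H\le C\Lambda^8$ searches. Each agent signals a success at most once per search, which gives the protocol its name.

### 3.1 Local Improvement Tests

Each agent keeps an incumbent $\hat x_n$. A search has an accuracy $\Delta$ and a level $j$, and we call level-$j$ cubes *cells*.

To test a cell $k$, the agent divides it into at most $C(1+2^{-dj}\Delta^{-d/\nu})$ equal subcubes of side at most $c\Delta^{1/\nu}$. On each it evaluates a tensor grid of $(\lfloor\nu\rfloor+1)^d$ points $\lceil C\Lambda\Delta^{-2}\rceil$ times and interpolates the sample means. It evaluates its incumbent equally often.

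The test *passes* if the largest interpolated value exceeds the incumbent's sample mean by at least $3\Delta/4$. It then returns a point attaining that value. Within a search, a repeated test of the same cell reuses the first outcome.

### 3.2 Private Aggregation

All agents are *active* when a search begins. In $\mathrm{Slot}(k_1,\dots,k_b)$, the server assigns every agent independently and uniformly to one of $b$ teams. The active members of team $a$ test $k_a$. An agent that passes has true bit $1$ and *retires* for the rest of the search. Every other agent, including one that retired earlier, has true bit $0$.

Let $y_a$ be the sum of the true bits of team $a$, let $y=\sum_ay_a$, and put $\varepsilon_0=\varepsilon/(4H)$.

- **Local version.** Each agent flips its bit with probability $1/(1+e^{\varepsilon_0})$ and sends the result. The server forms the unbiased estimates $\hat y_a$ and $\hat y$. Put $\eta_b=C_0\Lambda\sqrt{N/b}/\varepsilon_0$.
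- **Central version.** Agents send their true bits. The server adds independent Laplace noise of scale $1/\varepsilon_0$ to each $y_a$ and to $y$. Put $\eta_b=C_0\Lambda/\varepsilon_0$.

Here $C_0$ is a large constant, and $\eta_b$ bounds the error of a team count. The *credit* of a slot is $(\hat y-\eta_1)_+$, a conservative estimate of the number of agents it retired. The credit of a period is the sum over its slots.

### 3.3 Server-Side Recursive Search

A search has three more parameters. The number $u$ guesses how many optima share a cell, $b$ is the number of teams, and $\rho$ converts credit into further slots. For a large constant $A$, set
$$h=\frac{u}{16(j+1)},\qquad \theta_i=h+\sqrt{\frac{\rho u\,2^{d(j-i)}}{b}},\qquad B_i=\Big\lceil\frac{A\Lambda\theta_{i+1}}{\rho}\Big\rceil.\tag{1}$$

To *probe* a cube, the server tries $b$ random cells in it and has every active agent test the most successful one. It then explores successively larger cubes around that cell. It enters the surrounding level-$i$ cube only if the probe has earned credit $\theta_{i+1}$. It keeps probing that cube, in batches of $B_i$ probes, as long as each batch earns the same amount.

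The server never has to decide whether a cell contains optima or decoys. A decoy attracts further effort only by improving actual agents. Appendix A gives the complete procedure.

## 4 Theoretical Analysis

For a profile $M$, define
$$v_j=M_j2^{-dj},\qquad r_j=\sqrt{M_j/T}+(v_j/T)^\beta,\qquad K_j=\max_{0\le i\le j}M_i^2\,2^{d(j-i)}.$$
The occupied level-$j$ cubes have volume at most $v_j$. An agent that was told these cubes could reach error $r_j$, up to logarithms. The population sizes needed to do as well without being told are
$$N_j^{\rm loc}=K_j,\qquad N_j^{\rm cen}=K_j/M_j.$$
Also put $N_j^{\rm one}=2^{dj}M_j$. For each of the three superscripts, let
$$\Phi^\bullet(x)=\min\{r_j:\ N_j^\bullet\le\max(1,x)\}.$$

**Theorem 1 (Regret of ONCE-FBO).** *In the model of Section 2.2, let $N,T\ge1$ and $0<\varepsilon\le1$. The local version of ONCE-FBO is $\varepsilon$-local and the central version is $\varepsilon$-central. Neither uses the profile. For every profile $M$ and every $\mathbf f\in\mathcal F(M)$, they satisfy, respectively,*
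$$\bar s(\mathbf f)\le C\Lambda^C\,\Phi^{\rm loc}(\varepsilon^2N)\qquad\text{and}\qquad \bar s(\mathbf f)\le C\Lambda^C\,\Phi^{\rm cen}(\varepsilon N).$$

**Theorem 2 (Lower bounds).** *In the same model, fix any profile $M$, which the protocol may know. Then $\sup_{\mathbf f\in\mathcal F(M)}\bar s(\mathbf f)$ is at least*

*(a) $c\,\Phi^{\rm loc}(\varepsilon^2N)$ for every $\varepsilon$-local protocol;*

*(b) $c\,\Phi^{\rm one}(\varepsilon^2N)$ for every one-shot $\varepsilon$-local protocol;*

*(c) $c\,\Phi^{\rm cen}(N)$ for every protocol, even one that pools all observations.*

The local bounds match up to logarithms in all parameters. The central bounds match up to logarithms for fixed $\varepsilon$. The two models are separated by the ratio $N_j^{\rm loc}/N_j^{\rm cen}=M_j$. A cube holding a fraction $1/M_j$ of the optima shows up in a sample of about $M_j$ truthful agents, but it takes about $M_j^2$ randomized answers.

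**Corollary 3 (Optima of dimension $s$).** *Suppose $M_j\asymp2^{js}$ with $0\le s\le d$. For $x\ge1$,*
$$\Phi^\bullet(x)\asymp T^{-\nu/(2\nu+s)}+(x^{\kappa_\bullet}T)^{-\beta},$$
*where the constants also depend on those in $M_j\asymp 2^{js}$, and*
$$\kappa_{\rm cen}=\frac{d-s}{\max\{d-s,s\}},\qquad\kappa_{\rm loc}=\frac{d-s}{\max\{d,2s\}},\qquad\kappa_{\rm one}=\frac{d-s}{d+s}.$$

For $0<s<d$ we have $\kappa_{\rm one}<\kappa_{\rm loc}<\kappa_{\rm cen}$. Interaction and trust therefore each bring a polynomial gain in $N$, until the first term dominates. For example, take $d=10$ and $s=5$. The federation is worth $N$ agents with a trusted server, $N^{1/2}$ agents under local privacy, and at most $N^{1/3}$ agents with a single private release.

**Remark 4 (Matérn kernels).** Replace $\mathcal H$ by the unit ball of the Matérn-$\nu$ reproducing kernel Hilbert space. Theorem 1 and Theorem 2(c) remain valid for every profile. Theorem 2(a) remains valid when $M_j\asymp2^{js}$ with $s\ge d/2$.

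**Remark 5 (Variants of the lower bounds).** Theorem 2 holds even if all maximizers are required to be unique. Its bounds, multiplied by $T$, also hold for average cumulative regret.

All proofs are in Appendix B.

## 5 Conclusion

For Hölder objectives and average simple regret, optimum locations can give a polynomial gain from cooperation even when the objectives share nothing else. For fixed $\varepsilon$, a trusted server preserves this gain up to logarithms. Pure local privacy reduces its exponent whenever $0<s<d$, and no amount of interaction restores it.

The protocol is designed to establish rates, and its logarithmic factors are large. We have not determined the sharp dependence on small $\varepsilon$ with a trusted server, the exact one-shot rate, or the local rate over the smaller Matérn ball when $0<s<d/2$.

## Appendix A. Complete ONCE-FBO Pseudocode

The parameter grid consists of all $(\Delta,j,u,b,\rho)$ with $\Delta\in\{1,\frac12,\dots,2^{-\Lambda}\}$, with $j\ge0$ and $2^{dj}\le N^2$, and with $u,b,\rho$ powers of two in $[1,N]$. The number of searches $H$ is $32\Lambda^3$ times the size of the grid.

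**Main procedure.** Every incumbent starts at the center of $\mathcal X$. Perform the following *sweep* $32\Lambda^3$ times, then recommend the incumbents.

1. For each tuple in the grid, run one search. Make all agents active. If $j=0$, run $\mathrm{Slot}(\mathcal X)$, and otherwise run $\mathrm{Exhaust}(\mathcal X)$. Stop the search before any slot that would take it past $T/H$ rounds.
2. Every agent that passed a test in this sweep takes its passed test with the largest $\Delta$ and makes the returned point its incumbent.

**$\mathrm{Exhaust}(Q)$, for a cube $Q$ of level $i<j$.**

1. Run $\mathrm{Probe}(Q)$ a total of $B_i$ times. This is a *level-$i$ batch*.
2. If the credit of the batch, including nested calls, is at least $\theta_{i+1}$, go to step 1. Otherwise return.

**$\mathrm{Probe}(Q)$, for a cube $Q$ of level $i<j$.**

1. Draw independent uniform cells $k_1,\dots,k_b\subset Q$ and run $\mathrm{Slot}(k_1,\dots,k_b)$.
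2. Select a cell $k$ whose team has the largest $\hat y_a$ and run $\mathrm{Slot}(k)$.
3. For $l=j-1$ down to $i+1$: if the credit since step 1 began is below $\theta_{l+1}$, return. Otherwise run $\mathrm{Exhaust}$ on the level-$l$ cube containing $k$.

## Appendix B. Theoretical Lemmas and Proofs

### B.1 Local Tests and Private Counts

**Lemma B.1 (Tests).** *A test takes at most $C\Lambda(\Delta^{-2}+2^{-dj}\Delta^{-1/\beta})$ rounds. With probability at least $1-e^{-5\Lambda}$ it is correct, in the following sense. It passes if $\sup_kf_n\ge f_n(\hat x_n)+\Delta$, and any returned point improves on $\hat x_n$ by at least $\Delta/2$.*

*Proof.* The round count follows from $2+d/\nu=1/\beta$. Tensor interpolation reproduces polynomials of degree at most $\lfloor\nu\rfloor$, and its sup-norm operator norm does not depend on the side $\ell$. Its error is therefore at most $C(L\ell^\nu+e_{\max})$, where $e_{\max}$ is the largest error of a sample mean.

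There are at most $e^{C\Lambda}$ grid points. By a Gaussian tail bound and a union bound, the interpolants and the incumbent's sample mean are all accurate to $\Delta/8$ with the stated probability. Both claims follow from the threshold $3\Delta/4$. ∎

**Lemma B.2 (Privacy and accuracy).** *The two versions are $\varepsilon$-local and $\varepsilon$-central, respectively. For any constant $C'$, a large enough $C_0$ ensures that a slot with $b\le N$ teams satisfies*
$$|\hat y-y|\le\eta_1,\qquad|\hat y_a-y_a|\le\eta_b\ \text{ for all }a,\tag{2}$$
*with conditional probability at least $1-e^{-C'\Lambda}$ given the past.*

*Proof.* Fix the observation noise, all cell and team assignments, and all privatized values. Each agent's true bits are then determined by its own objective, and at most one bit per search equals $1$. Changing one objective changes at most $2H$ of that agent's true bits and none of anyone else's.

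In the local version, the probability of the fixed record changes by a factor of at most $e^{2H\varepsilon_0}\le e^\varepsilon$. In the central version, the true counts change by at most $4H$ in $\ell_1$ norm, so the density changes by a factor of at most $e^{4H\varepsilon_0}=e^\varepsilon$. Averaging over the observation noise proves privacy.

In the central version, (2) follows from Laplace tails. In the local version, a Chernoff bound shows that every team has at most $C\Lambda N/b$ members. Each debiased bit has range $O(1/\varepsilon_0)$, so Hoeffding's inequality gives (2). ∎

### B.2 Progress of One Search

**Lemma B.3 (Search).** *Let $\mathbf f\in\mathcal F(M)$. Consider a search with $j\ge1$, and fix the outcome of every agent's test on every cell. Let $Z$ be the number of agents that pass on some cell. Let $Y$ be a nonempty set of agents, each of which passes on the cell containing its optimum. Suppose that every cell containing the optimum of a member of $Y$ does so for at least $u$ and fewer than $2u$ members. For a large constant $A'$, assume*
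$$\text{(i) }A'\Lambda^2\eta_1\le\rho\le h,\qquad\text{(ii) }A'b\eta_b\le h,\qquad\text{(iii) }256(j+1)^2\rho uK_j\le b|Y|^2.$$
*Then, with probability at least $1-e^{-5\Lambda}$, the search run without a time limit uses at most $12A\Lambda^2Z/\rho$ slots and retires at least half of $Y$.*

*Proof.* The constants are chosen in the order $A$, $C_0$, $A'$.

Call a cube of level at most $j$ *occupied* if it contains the optimum of a member of $Y$. Let $a(Q)$ be the current number of active members of $Y$ whose optimum lies in $Q$. Define the fixed quantity
$$\operatorname{cost}(Q)=4\sum_{Q'\subseteq Q\text{ occupied}}\theta_{\operatorname{level}(Q')}.$$
At most $\min\{M_i,|Y|/u\}$ level-$i$ cubes are occupied. By (1) and (iii),
$$\operatorname{cost}(\mathcal X)\le4(j+1)\Big(\frac{h|Y|}{u}+\sqrt{\frac{\rho uK_j}{b}}\Big)\le\frac{|Y|}2.\tag{3}$$
We will show that $a(\mathcal X)\le\operatorname{cost}(\mathcal X)$ when the search ends.

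*Step 1: Credit pays for slots.* Apart from the first batch of the search, each level-$l$ batch is triggered by an earlier period with credit at least $\theta_{l+1}$. That period is either the previous batch of the same call or the part of the calling probe that precedes the call.

For fixed $l$ these periods are disjoint. Indeed, a level-$l$ batch contains only probes of cubes of level at least $l$. A period of the second kind belongs to a probe of a cube of level below $l$, and contains only batches of level above $l$.

The probes of a level-$l$ batch use $2B_l\le4A\Lambda\theta_{l+1}/\rho$ slots outside nested calls. There are $j\le2\Lambda$ levels. Hence a period $\Pi$ satisfies
$$\operatorname{slots}(\Pi)\le s_0+8A\Lambda^2\operatorname{credit}(\Pi)/\rho,\tag{4}$$
where $s_0=2$ for an initial part of a probe, $s_0=2B_i$ for a level-$i$ batch, and $s_0=2B_0$ for an initial part of the search.

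While (2) holds, the total credit is at most the number of retired agents, hence at most $Z$. Also $\theta_1\le|Y|\le Z$ by (3). So the search uses at most $12A\Lambda^2Z/\rho\le12A\Lambda^2N$ slots. All union bounds below range over this many slots and batches. By Lemma B.2, we may assume that (2) holds throughout.

The credit of a slot is at least $y-2\eta_1$. By (4) and (i), a period $\Pi$ as above retires at most $2\operatorname{credit}(\Pi)+2\eta_1s_0$ agents. Condition (i) also gives $4\eta_1\le\theta_l$ and $4\eta_1B_i\le\theta_{i+1}$. Two facts follow.

- **(P)** An initial part of a probe that retires at least $3\theta_l$ agents has credit at least $\theta_l$.
- **(B)** A level-$i$ batch with credit below $\theta_{i+1}$ retires fewer than $3\theta_{i+1}$ agents.

*Step 2: What a probe selects.* Consider a probe of a level-$i$ cube $Q$. Let $W(k)$ be the number of agents that are active at its start and pass on $k$. Given the sampled cells, $y_a$ is binomial with parameters $W(k_a)$ and $1/b$. By Bernstein's inequality, (2), (ii) and $\eta_b\ge\Lambda$, we may assume that every probe satisfies
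$$|b\hat y_a-W(k_a)|\le\big(W(k_a)+h\big)/10\quad\text{for all }a.\tag{5}$$

Call a cell $k\subset Q$ *heavy* if $W(k)\ge h$. Call it *good* if, at the start of the probe, $a(Q')>\operatorname{cost}(Q')$ for every dyadic cube $Q'$ with $k\subseteq Q'\subsetneq Q$. A good cell has $W(k)\ge a(k)>4\theta_j\ge4h$.

The probe is *quiet* if none of its $b$ draws is heavy. It is *clean* if exactly one draw is heavy and that draw is good. By (5), a clean probe selects its good cell. Also by (5), a probe that is not quiet selects a cell with $W(k)\ge h/2$, and so retires at least $\rho/2$ agents.

*Step 3: Many quiet probes force a clean one.* Suppose a probe of $Q$ starts with more than $\theta_i/(2u)$ good cells. Let $p_g$ and $p_h$ be the fractions of cells in $Q$ that are good and heavy. Given the past,
$$\Pr(\text{clean})=bp_g(1-p_h)^{b-1}\ge\chi\Pr(\text{quiet}),\qquad\chi=\frac{b\theta_i}{2u\,2^{d(j-i)}}.$$
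Consider, along the $B_i$ probes of one batch, the process
$$(1+\chi)^{\#\text{quiet probes}}\;\mathbf 1\{\text{no clean probe}\},$$
stopped when the condition on good cells first fails. It is a supermartingale.

Let $q=(A-6)\Lambda\theta_{i+1}/\rho$. Call the batch *unlucky* if that condition holds for all its probes, none is clean, and at least $q$ are quiet. By Markov's inequality this has probability at most $(1+\chi)^{-q}$.

We have $q\ge(A-6)\Lambda$, and (1) gives $q\chi\ge2^{-d/2-1}(A-6)\Lambda$. The probability is therefore at most $e^{-cA\Lambda}$. For large $A$ we may assume that no batch is unlucky. With the constants chosen as stated, the events excluded in Steps 1–3 have total probability at most $e^{-5\Lambda}$.

*Step 4: The invariant.* We prove by downward induction on $i<j$ that, whenever $\mathrm{Exhaust}(Q)$ returns for an occupied level-$i$ cube $Q$,
$$a(Q)\le\operatorname{cost}(Q)-3\theta_i.\tag{6}$$

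First, a clean probe of $Q$ retires at least $3\theta_{i+1}$ agents. Its first two slots retire more than $4\theta_j$. Suppose it has retired at least $3\theta_{l+1}$ agents on reaching stage $l>i$ of its loop. By (P), it calls $\mathrm{Exhaust}(Q_l)$ on the level-$l$ ancestor $Q_l$ of its cell. At the start of the probe we had $a(Q_l)>\operatorname{cost}(Q_l)$. After this call, (6) holds for $Q_l$ by induction. So the probe has now retired at least $3\theta_l$ agents. Continuing to $l=i+1$ proves the assertion. For $i=j-1$ the loop is empty and no induction hypothesis is needed.

Now suppose (6) fails for $Q$. Since $a(Q)$ never increases, $a(Q)>\operatorname{cost}(Q)-3\theta_i$ throughout the last batch. Every cell that is not good lies in a maximal cube $Q'\subsetneq Q$ with $a(Q')\le\operatorname{cost}(Q')$. These cubes are disjoint, and their costs sum to at most $\operatorname{cost}(Q)-4\theta_i$. Thus more than $\theta_i$ active members of $Y$ have their optima in good cells. Every probe of the batch therefore starts with more than $\theta_i/(2u)$ good cells.

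By (B), the last batch retires fewer than $3\theta_{i+1}$ agents. So it has no clean probe. By Step 2, fewer than $6\theta_{i+1}/\rho$ of its probes are not quiet. The batch is then unlucky, a contradiction.

Applying (6) to $\mathcal X$ and using (3) completes the proof. ∎

### B.3 Proof of Theorem 1

Privacy is Lemma B.2. Write $N_j=N_j^{\rm loc}$ and $x=\varepsilon^2N$ in the local case, and $N_j=N_j^{\rm cen}$ and $x=\varepsilon N$ in the central case. The definitions give
$$v_jN_j\text{ is nondecreasing},\qquad 2^{-d}v_j\le v_{j+1}\le v_j,\qquad K_j\ge\max\{2^{dj},M_j^2\}.\tag{7}$$
Fix a level $J$ with $N_J\le\max(1,x)$ and put $r=r_J$. By (7), $N_J\ge2^{dJ/2}$, so all levels up to $J$ are in the grid.

At the start of each search, draw the test outcomes for all agent–cell pairs in advance. This does not change the law of the protocol. By Lemma B.1, all of the at most $HN^3$ outcomes are correct except with probability $C/T$. Assume that they are. Then the gaps $\max f_n-f_n(\hat x_n)$ never increase.

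We will choose $P_1,P_2>1$ of the form $C\Lambda^C$, in this order. The symbols $\lesssim$ and $\gtrsim$ hide factors $C\Lambda^C$ that do not depend on $P_1$ or $P_2$. Suppose a sweep starts with average gap $\gamma\ge P_2r$. We show that it reduces the average gap by at least $\gamma/(32\Lambda^2)$.

*Choosing the accuracy.* Gaps of at most $2^{-\Lambda}$ contribute at most $\gamma/2$. So for some $\Delta$ in the grid, the set $G$ of agents with gap in $(\Delta,2\Delta]$ satisfies
$$w:=|G|/N\ge\gamma/(8\Lambda\Delta).\tag{8}$$
Each member of $G$ passes on the cell containing its optimum. Only agents with gap at least $\Delta/2$ can pass at all, so $Z\le2N\gamma/\Delta\le16\Lambda wN$.

*Choosing the level.* Let $\lambda=P_1/w^2$. Let $j$ be the largest level at most $J$ with $v_j\ge\lambda v_J$, or $j=0$ if there is none. In both cases $v_j\le2^d\lambda v_J$.

If $j=0$, the search is a single slot and retires all of $G$. If $j\ge1$, then (7) gives $1\le N_j\le N_J/\lambda$. Hence $N_J>1$, so $N_J\le x$, and
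$$w^2x\ge P_1N_j.\tag{9}$$

*Choosing the other parameters when $j\ge1$.* Group the cells dyadically by how many members of $G$ have their optimum there. Some group, with counts in $[u,2u)$, accounts for a set $Y\subseteq G$ with $|Y|\ge wN/\Lambda$. Moreover $u>|Y|/(2M_j)$.

Let $\rho$ be the largest integer power of two not exceeding $|Y|/(32(j+1)M_j)$. Then $\rho\le h$ and $\rho\gtrsim wN/M_j$. By (7) and (9),
$$\frac{\rho}{\eta_1}\gtrsim\frac{w\varepsilon\sqrt N}{M_j}\ge\sqrt{P_1}\quad\text{(local)},\qquad\frac{\rho}{\eta_1}\gtrsim\frac{w\varepsilon N}{M_j}\ge P_1\quad\text{(central)}.$$
So (i) holds for large $P_1$. In particular $\rho\ge1$, and (ii) holds for $b=1$.

Let $b$ be the largest value in the grid that satisfies (ii). Then $b\gtrsim u^2\varepsilon^2/N$ in the local case and $b\gtrsim u\varepsilon$ in the central case. Using $\rho\le u$ in the first case and $\rho\le wN/M_j$ in the second, (9) gives
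$$\frac{\rho uK_j}{b}\lesssim\frac{NK_j}{\varepsilon^2}\le\frac{w^2N^2}{P_1}\quad\text{(local)},\qquad\frac{\rho uK_j}{b}\lesssim\frac{wNK_j}{\varepsilon M_j}\le\frac{w^2N^2}{P_1}\quad\text{(central)}.$$
So (iii) holds for large $P_1$. By Lemma B.3, except with probability $e^{-5\Lambda}$, this search retires at least $wN/(2\Lambda)$ agents within $12A\Lambda^2Z/\rho\lesssim M_j$ slots.

*The time limit.* We have $M_j\le Tr^2$ and $v_J\le Tr^{1/\beta}$. By (8), $r/\Delta\le8\Lambda w/P_2$, which is at most $1$ for large $P_2$. Since $1/\beta>2$, the number of rounds needed, for $j=0$ as well as $j\ge1$, is
$$\lesssim M_j\Delta^{-2}+v_j\Delta^{-1/\beta}\le T(1+2^d\lambda)(r/\Delta)^2\lesssim TP_1/P_2^2.$$
For large $P_2$ this is at most $T/H$, so the search is not cut off.

*Conclusion.* Each agent retired by this search improves by at least $\Delta/2$ at the end of the sweep. By (8), the average gap falls by at least $w\Delta/(4\Lambda)\ge\gamma/(32\Lambda^2)$.

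The initial average gap is at most $2$, and $2(1-\frac1{32\Lambda^2})^{32\Lambda^3}\le1/T\le r$. So the final average gap is at most $P_2r$. The excluded events have total probability at most $C/T$ and contribute at most $Cr$. Minimizing over $J$ proves the theorem. ∎

### B.4 Tools for the Lower Bounds

**Bumps.** Fix a smooth $\psi$ with compact support in $(0,1)^d$, with values in $[0,1]$, and with a unique maximum $1$ at the center. For a level $D$, call level-$D$ cubes *sites*, and let $\psi_k$ be $\psi$ rescaled to the site $k$. A set $S$ of sites defines the objective $f_S=\Delta\sum_{k\in S}\psi_k$.

For a small constant $c_0$, every sum of such bumps with heights in $[0,2c_02^{-D\nu}]$ lies in $\mathcal H$. On a cube of side $\ell\ge2^{-D}$, use the zero polynomial. On a smaller cube, the Taylor error is at most $Cc_02^{-D\nu}(2^D\ell)^{\lfloor\nu\rfloor+1}\le L\ell^\nu$.

An agent with objective $f_S$, where $S\neq\emptyset$, *succeeds* if its recommendation lies in a site of $S$. Otherwise its regret is $\Delta$.

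**Lemma B.4 (An agent without help).** *Let $f_1=f_S$, where $S$ is independent of the other objectives and contains each site with probability at most $p$. If $T\Delta^2p\le1/4$, then under any protocol agent 1 succeeds with probability at most $p+1/4$.*

*Proof.* Compare with the experiment in which $S$ is drawn but $f_1\equiv0$. There $S$ is independent of the history, so the recommendation and each query land in $S$ with probability at most $p$. By the chain rule, the Kullback–Leibler divergence from this experiment to the true one is at most $T\Delta^2p/2$. Pinsker's inequality gives the claim. ∎

In an $\varepsilon$-local protocol, the parties use independent noise and coins and interact only through the transcript. Therefore
$$\Pr(\pi\mid\mathbf f)=g_0(\pi)\prod_{n=1}^Ng_n(\pi,f_n),$$
where $g_n(\pi,f)$ is the probability that agent $n$, with objective $f$, sends its part of $\pi$ when fed the rest. For the same reason, the law of $\hat x_1$ given $(\pi,\mathbf f)$ depends only on $(\pi,f_1)$. By privacy, all inputs have the same possible transcripts, and on these $g_n(\pi,f)\le e^\varepsilon g_n(\pi,f')$.

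**Lemma B.5 (Changing the population).** *Fix an $\varepsilon$-local protocol and $f_1$. Let $P_\mu$ be the law of $\pi$ when $f_2,\dots,f_N$ are i.i.d. from a finitely supported $\mu$. For two such laws $\mu,\mu'$, put*
$$z_n(\pi)=\frac{\int g_n(\pi,\cdot)\,d\mu'}{\int g_n(\pi,\cdot)\,d\mu}-1.$$
*Then $\mathrm{KL}(P_\mu\|P_{\mu'})\le\sum_{n\ge2}\mathbb E_{P_\mu}z_n^2$.*

*Proof.* The likelihood ratio of $P_{\mu'}$ to $P_\mu$ is $\prod_{n\ge2}(1+z_n)$. Each factor is itself the likelihood ratio for changing only the law of $f_n$, so $\mathbb E_{P_\mu}z_n=0$. Finally $1+z_n\ge e^{-1}$, and $-\log(1+z)\le-z+z^2$ on this range. ∎

**Regions and rows.** Write a dyadic cube as a string of $d$-bit blocks, where block $l$ selects a child at level $l$. Call the first $\log_2(M_l/M_{l-1})$ bits of block $l$ *free* and the others *bound*.

Fix $i\le j$. A *region* is a level-$i$ cube whose bound bits are all zero. There are $M_i$ regions. Two level-$j$ cubes in one region are in the same *row* if their bound bits agree. Each region has $m$ rows of $m'=M_j/M_i$ cubes, and $mm'=2^{d(j-i)}$.

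Choose one row in each region and one point in each cube of the chosen rows. These $M_j$ points meet exactly $M_l$ cubes at each level $l\le j$, and $M_j\le M_l$ cubes at each finer level. So they obey the profile.

### B.5 Proof of Theorem 2

Each construction below is a prior on $\mathcal F(M)$. We bound the expected regret of agent 1. The same argument applies to every agent, so it bounds $\bar s$ for some instance.

**Step 1: A bound for every population size.** For $l\ge1$, take as sites the $M_l$ level-$l$ cubes whose bound bits are zero. Give each agent one bump, at an independent uniform choice among them. Lemma B.4 with $p=1/M_l\le1/2$ and $\Delta=\min\{c_02^{-l\nu},\frac12\sqrt{M_l/T}\}$ gives
$$\sup\bar s\ge c\min\{2^{-l\nu},\sqrt{M_l/T}\}.\tag{10}$$

In Steps 2–4 we prove
$$\sup\bar s\ge c\,\delta_j,\qquad\delta_j=\min\{2^{-j\nu},(v_j/T)^\beta\},\tag{11}$$
under the following hypotheses, where $C_1$ is a large constant:

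- $K_j\ge C_1\varepsilon^2N$ in case (a);
- $2^{dj}M_j\ge C_1\varepsilon^2N$ in case (b);
- $K_j/M_j\ge N$ in case (c).

Let $D$ be the least integer with $D\ge j+2$ and $2^{-D\nu}\le\delta_j$. Put
$$p=\frac1{v_j2^{dD}}\le\frac14,\qquad\Delta=\min\Big\{c_02^{-D\nu},\frac1{4\sqrt{Tp}}\Big\}.$$
We have $2^{-D\nu}\ge c\delta_j$ and $(Tp)^{-1}\ge\delta_j^{1/\beta-d/\nu}=\delta_j^2$. Hence $\Delta\ge c\delta_j$, and it suffices to prove regret at least $\Delta/8$.

**Step 2: Local privacy.** Choose $i\le j$ attaining the maximum in $K_j$, so that $K_j=M_i^2mm'$.

*The prior.* An agent's set $S$ consists of one site from each row of a single region. Let $\mu_R$ be the law under which the region is $R$ and these $m$ sites are independent and uniform in their rows.

For each region $R$, independently draw a secret $\xi_R$. It consists of a uniform row $I$ and one uniform *marked* site in each of the $m'$ cubes of that row. Let $\mu_{R,\xi_R}$ be $\mu_R$ modified so that the site in row $I$ is uniform among the marked sites. Averaging over the secret gives $\mu_R$.

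Given the secrets, the agents' sets are i.i.d. from $M_i^{-1}\sum_R\mu_{R,\xi_R}$. Every agent has a maximizer at the center of a marked site, so the instance lies in $\mathcal F(M)$. Its other $m-1$ peaks are decoys.

*A variance bound.* Let $\varphi(S)$ take values in $[e^{-\varepsilon},e^\varepsilon]$. Let $\varphi_I$ be its conditional expectation under $\mu_R$ given the site in row $I$. The centered functions $\varphi_I$ are projections of $\varphi$ onto mutually orthogonal subspaces. Hence
$$\sum_I\operatorname{Var}\varphi_I\le\operatorname{Var}\varphi\le(e^\varepsilon-1)^2\le3\varepsilon^2.\tag{12}$$
Given $I$, the integral $\int\varphi\,d\mu_{R,\xi_R}$ is the average of $\varphi_I$ over $m'$ independent marked sites, one per cube. Its mean is $\int\varphi\,d\mu_R$ and its variance is at most $\operatorname{Var}(\varphi_I)/m'$. Averaging over $I$ gives
$$\mathbb E_{\xi_R}\Big(\int\varphi\,d\mu_{R,\xi_R}-\int\varphi\,d\mu_R\Big)^2\le\frac{3\varepsilon^2}{mm'}.\tag{13}$$

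*Three experiments.* Draw the secrets and agent 1's set $S_1$ as above, and let $R$ be its region. Let $\xi_R'$ be an independent copy of $\xi_R$. The experiments differ only in the component for $R$ in the other agents' law. That component is $\mu_{R,\xi_R}$ in the true experiment $P$, it is $\mu_{R,\xi'_R}$ in $P'$, and it is $\mu_R$ in $P^\circ$.

Under $P'$, the set $S_1$ is independent of the other objectives. It contains each site with probability at most $1/(M_im'2^{d(D-j)})=p$. By Lemma B.4, agent 1 succeeds under $P'$ with probability at most $1/2$.

We compare both $P$ and $P'$ with $P^\circ$. Condition on $R$ and on the secrets of the other regions. This fixes the law $\mu^\circ$ of the other agents under $P^\circ$. Let $\zeta=\xi_R$ for the comparison with $P$, and $\zeta=\xi'_R$ for the comparison with $P'$. Apply Lemma B.5 given $(S_1,\zeta)$. It has
$$z_n(\pi,\zeta)=\frac1{M_i}\int\varphi\,d(\mu_{R,\zeta}-\mu_R),\qquad\varphi=\frac{g_n(\pi,\cdot)}{\int g_n(\pi,\cdot)\,d\mu^\circ}\in[e^{-\varepsilon},e^\varepsilon].$$
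For each fixed $\pi$, (13) gives $\mathbb E_\zeta z_n^2\le3\varepsilon^2/K_j$.

Under $P^\circ$, the transcript depends on $\zeta$ only through $S_1$. By agent 1's privacy, its conditional law is at most $e^\varepsilon$ times its law when $f_1\equiv0$, which does not involve $\zeta$. Therefore $\mathbb E_{P^\circ}z_n^2\le9\varepsilon^2/K_j$. For the laws of $(S_1,\pi,\hat x_1)$ we obtain
$$\max\{\mathrm{KL}(P^\circ\|P),\ \mathrm{KL}(P^\circ\|P')\}\le9\varepsilon^2N/K_j\le9/C_1.$$
For large $C_1$, Pinsker's inequality and the triangle inequality put $P$ and $P'$ within total variation $1/4$. Agent 1 thus fails under $P$ with probability at least $1/4$, which proves (11).

**Step 3: One-shot release.** Use the same prior with $i=0$, so that $R=\mathcal X$ and $mm'^2=2^{dj}M_j$. Let $k$ be agent 1's marked site. Form $\xi'$ from the secret $\xi$ by replacing $k$ with an independent uniform site $k'$ of the same level-$j$ cube. Let $P'$ be the experiment in which the other agents use $\xi'$.

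Given $\xi'$, the set $S_1$ has law $\mu_R$. So it is independent of the other objectives under $P'$, and agent 1 succeeds with probability at most $1/2$.

Apply Lemma B.5 to $\mathrm{KL}(P'\|P)$ given $(\xi,\xi',S_1)$. With $\varphi=g_n/\int g_n\,d\mu_R$, we have
$$|z_n|\le e^\varepsilon\,|\varphi_I(k)-\varphi_I(k')|/m'.$$
For fixed $\varphi$, (12) gives $\mathbb E(\varphi_I(k)-\varphi_I(k'))^2\le6\varepsilon^2/m$.

In a one-shot protocol, $\varphi$ depends only on the initial broadcast and agent $n$'s message. By privacy, their joint law given $(\xi,\xi',S_1)$ is at most $e^\varepsilon$ times their law when $f_n\equiv0$. Hence $\mathrm{KL}(P'\|P)\le C\varepsilon^2N/(mm'^2)\le C/C_1$, and (11) follows as in Step 2.

**Step 4: No privacy.** Again choose $i$ attaining $K_j$. Each region has $B=2^{d(D-i)}$ sites. From $v_i\ge v_j$ and $N\le K_j/M_j$,
$$\frac1{M_iB}\le p,\qquad\frac N{M_i^2B}\le p.\tag{14}$$

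Independently, give each region a uniform site, switch each region on with probability $1/2$, and give each agent a uniform region. An agent has one bump at its region's site if the region is on, and the zero objective otherwise. In both cases the center of that site is a maximizer, so the instance lies in $\mathcal F(M)$.

Let $R$ be agent 1's region. Let $P_1$ and $P_0$ be the experiment conditioned on $R$ being on and off, respectively. All other prior variables have the same law in both.

Under $P_0$, the site of $R$ is uniform in $R$ and independent of the history. Let $X$ count the queries made in $R$ by agents whose region is $R$. The chain rule gives
$$\mathrm{KL}(P_0\|P_1)\le\Delta^2\,\mathbb E_0X/(2B).$$

Let $O$ be the set of regions that are off. Conditioning on $R\in O$ reweights its law by $2|O|/M_i$, so $\mathbb E_0[1/|O|]\le2/M_i$. Given $O$ and all objectives, the regions of the agents with zero objective are i.i.d. uniform on $O$ and independent of the history.

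A query of agent 1 is therefore counted in $X$ with conditional probability at most $1/|O|$. Another agent has the zero objective with probability $|O|/M_i$, and its query is then counted with probability at most $1/|O|^2$. Thus $\mathbb E_0X\le2T/M_i+2NT/M_i^2$. By (14),
$$\mathrm{KL}(P_0\|P_1)\le2T\Delta^2p\le1/8.$$

Under $P_0$, agent 1's recommendation lies in the site of $R$ with probability at most $2/(M_iB)\le1/2$. By Pinsker's inequality, it succeeds under $P_1$ with probability at most $3/4$. Its expected regret is at least $\Delta/8$, which proves (11).

**Step 5: Combining the bounds.** Let $x$ be the argument of $\Phi^\bullet$ in the theorem, and let $J$ be the largest level with $N_J^\bullet\le\max(1,x)$. All three sequences $N_j^\bullet$ are nondecreasing and unbounded. The sequences $N_j^{\rm loc}$ and $N_j^{\rm one}$ at least double at each level. So the hypothesis of (11) holds at some $j$ with $J<j\le J+C$.

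Consecutive values of $r_j$ differ by a bounded factor, and
$$(v_j/T)^\beta=\big(\sqrt{M_j/T}\big)^{2\beta}\,(2^{-j\nu})^{1-2\beta}.\tag{15}$$
Let $l\ge1$ be least with $2^{-l\nu}\le\sqrt{M_l/T}$. By minimality and (15), $r_l\asymp2^{-l\nu}$.

- If $l\le j$, then (10) gives $\sup\bar s\ge cr_l\ge cr_{\min(l,J)}$.
- If $l>j$, then (15) gives $\delta_j=(v_j/T)^\beta\ge r_j/2$. So (11) gives $\sup\bar s\ge cr_J$.

In both cases $\sup\bar s\ge c\,\Phi^\bullet(x)$. ∎

### B.6 Proofs of Corollary 3 and the Remarks

*Corollary 3.* If $M_j\asymp2^{js}$, then
$$N_j^{\rm loc}\asymp2^{j\max\{d,2s\}},\qquad N_j^{\rm cen}\asymp2^{j\max\{d-s,s\}},\qquad N_j^{\rm one}\asymp2^{j(d+s)}.$$
With $J$ and $l$ as in Step 5, we get $v_J\asymp x^{-\kappa_\bullet}$ and $r_l\asymp(v_l/T)^\beta\asymp T^{-\nu/(2\nu+s)}$. By (15), $r_j\asymp(v_j/T)^\beta$ for $j\le l$, and $r_j\ge cr_l$ for $j\ge l$. Since $v_j$ is nonincreasing, $\min_{j\le J}r_j\asymp r_l+(v_J/T)^\beta$. ∎

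*Remark 4.* Here the constants also depend on the kernel, normalized to unit variance. A function in its unit ball is bounded by $1$. It extends to a function $g$ on $\mathbb R^d$ with $\int(1+|\omega|^2)^{\nu+d/2}|\hat g|^2\le C$. Put $q=\lfloor\nu\rfloor+1$. For $\ell\le1$, Cauchy–Schwarz gives
$$\int_{|\omega|>1/\ell}|\hat g|\le C\ell^\nu,\qquad\int_{|\omega|\le1/\ell}|\omega|^q|\hat g|\le C\ell^{\nu-q}.$$
Taylor expansion of the low-frequency part shows that the ball lies in $\mathcal H$ for a suitable $L$. So Theorem 1 applies.

By scaling, a single bump $\Delta\psi_k$ has kernel norm at most $C\Delta2^{D\nu}$, which is at most $1$ for small $c_0$. Steps 1 and 4 use at most one bump per agent. So does Step 2 when run with $i=j$, in which case $M_j^2$ replaces $K_j$. For $s\ge d/2$ these two quantities are comparable, and Step 5 is unchanged. ∎

*Remark 5.* In a hard instance, add a bump of height $\tau\le\Delta$ at each agent's designated maximizer. The instance stays in $\mathcal F(M)$ and all maximizers become unique. As $\tau\to0$, the law of the interaction converges in total variation, so the regret converges to that of the original instance.

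For cumulative regret, let each agent recommend a uniformly random past query. This leaves the transcript unchanged, and $\bar s$ then equals the expected average cumulative regret divided by $T$. ∎
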